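# THE VALUE FUNCTIONS OF CONVEX COST INTEGER DUAL NETWORKS WITH FEW TERMINALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fix the potentials of k terminal nodes in a convex cost integer dual network flow problem and optimize over the other nodes. The optimal cost is an L-convex function of the terminal potentials. We ask which functions arise in this way, and how large a network is needed to produce them when the terminal potentials differ by at most U. For three terminals, we show that every L-convex function on this range is produced by a network with linear costs whose size is linear in the number of linear pieces of the function. The network is essentially the diagram of creases of the function itself. It has O(U²) arcs, which is optimal in the worst case for linear costs. The same construction represents every finite-valued submodular function of three variables on an integer box by a minimum cut problem. For five terminals, we show that some networks have no equivalent with fewer than $2^{\Omega(U)}$ nodes, even if arbitrary convex costs are allowed. The size needed for four terminals remains open.

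## 1. INTRODUCTION

This paper studies the following function of a vector x ∈ Zᵏ:

$$g(x)=\min \sum_{(i,j)\in Q}F_{ij}(\mu_i-\mu_j) \tag{1a}$$

subject to

$$l_{ij}\le \mu_i-\mu_j\le u_{ij}\quad\text{for all }(i,j)\in Q, \tag{1b}$$

$$\mu_i=x_i\quad\text{for } i=1,\dots,k, \tag{1c}$$

$$\mu_i \text{ is integer for all } i\in P. \tag{1d}$$

Here (P, Q) is a loopless directed graph with n nodes and m arcs, nodes 1, …, k are the *terminals*, and each $F_{ij}$ is a real-valued convex function. For fixed x, this is the convex cost integer dual network flow problem of Ahuja, Hochbaum and Orlin [2003]. We call the data of (1) a *network* and g its *value function*. A network is *linear* if every $F_{ij}$ is affine.

**Assumption 1.** *The bounds are integers or infinite, and the minimum is attained whenever (1) is feasible.* We set g(x) = +∞ when it is infeasible.

**Assumption 2.** *All costs and bounds are placed on arcs.* A cost or bound on a single potential is represented by an arc to a reference node, which counts as a terminal.

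**Assumption 3.** *Value functions are compared on the set $X_U=\{x\in Z^k:\max_i x_i-\min_i x_i\le U\}$, where U is a positive integer.* A network *realizes* a function if its value function agrees with that function on $X_U$.

A subnetwork that meets the rest of a problem in k nodes affects it only through its value function. If k = 2, the subnetwork can be replaced by one arc. For three terminals, the star-triangle transformation of electrical networks suggests that three arcs might suffice. We shall see that no bounded number does.

Let **1** denote the all-ones vector, and let ∨ and ∧ denote componentwise maximum and minimum. We call a function g: Zᵏ → R ∪ {+∞} that is finite somewhere *L-convex* if

$$g(x+\mathbf 1)=g(x)\quad\text{and}\quad g(x)+g(y)\ge g(x\vee y)+g(x\wedge y)\quad\text{for all }x,y. \tag{2}$$

Value functions are known to satisfy (2); see Murota [2003]. We prove three results about the converse.

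(1) Every L-convex function of three variables with domain in $X_U$ is realized by a linear network with O(R) nodes and arcs, where R is its number of linear pieces. This bound does not depend on U or on the slopes. Always R = O(U²). Some functions require Ω(U²) linear arcs, or Ω(U) arbitrary convex arcs. We prove this in Section 3.

(2) Every finite-valued submodular function on {0, …, U}³ is represented by a minimum cut problem of size O(U³). After a separable quadratic function is added, it is also the value function of a four-terminal network. We prove this in Section 4.

(3) For all large U, some five-terminal value function cannot be realized with fewer than $2^{\Omega(U)}$ nodes, although its table has only O(U⁴) entries. We prove this in Section 5.

We next review earlier work. Hagerup et al. [1998] showed that the terminal cut values of a graph can be reproduced by a *mimicking network* whose size depends only on k. They merge nodes that behave alike in all terminal cuts. For (1) with fixed k, merging gives a bound exponential in $U^{k-1}\log U$. Khan et al. [2012] obtained lower bounds for mimicking networks by a dimension argument, and our Theorem 2 is of that kind. Counting dimensions cannot give a bound larger than the table of values, so result (3) needs a different method.

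Submodular functions of three Boolean variables can be represented by cuts (Billionnet and Minoux [1985], Kolmogorov and Zabih [2004]). So can submodular functions of two variables with any number of ordered values (Schlesinger and Flach [2006]). Živný, Cohen and Jeavons [2009] showed that this fails for four Boolean variables; see also Iwamasa [2016]. Result (2) covers three variables with any number of ordered values, a case that to our knowledge had not been settled.

Up to sign, L-convex functions of three variables on a triangular domain are the hives of Knutson and Tao [1999], and their crease diagrams are weighted honeycombs. The closest antecedent of result (1) is due to Alekseev, Podkopaeva and Szenes [2017], who obtain hives from maximum weight systems of disjoint paths in planar networks. Their representation is on the flow side, and its size is quadratic in the side of the hive, however few pieces the function has. The new features of result (1) are the linear size and the construction, which expands a function as a signed sum of medians. Signed sums of maxima are used in a similar way in product-mix auctions (Baldwin et al. [2024]). We use medians because a network attains them even where their coefficients are negative.

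## 2. Properties of the Value Function

We begin with two standard facts.

**Lemma 1.** *A value function that is finite somewhere is L-convex. Moreover, suppose that μ⁰ is optimal for x = 0. If g(x) is finite and α ≤ xᵢ ≤ β for all i, where α and β are integers, then some optimal solution μ for x satisfies μ⁰ + α**1** ≤ μ ≤ μ⁰ + β**1**.*

**Proof.** Let Φ(μ) be the objective (1a), taken to be +∞ when (1b) fails. A convex function of a difference satisfies (2), so Φ does too. Applying this to optimal solutions for x and y gives (2) for g.

Let μ be optimal for x and put ν = μ⁰ + α**1**. The vector μ ∧ ν has the same terminal potentials as ν, so Φ(μ ∧ ν) ≥ Φ(ν). Hence Φ(μ ∨ ν) ≤ Φ(μ), and μ ∨ ν is optimal for x. Taking the minimum with μ⁰ + β**1** preserves optimality in the same way. ♦

For a function f of three integer variables, define

$$h_3f(x)=f(x+e_1)+f(x+e_2)-f(x)-f(x+e_1+e_2), \tag{3}$$

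where the eᵢ are the unit vectors. Define h₁f and h₂f symmetrically. Let med(y) denote the median of the three coordinates of y.

**Property 1.**

(a) *Wherever the values involved are finite, hᵢf ≥ 0 if f is submodular, and the number c(x) = hᵢf(x + eᵢ) − hᵢf(x) does not depend on i.*

(b) *h₃med(y) equals 0 if y₁ ≠ y₂, equals 1 if y₁ = y₂ < y₃, and equals −1 if y₁ = y₂ ≥ y₃.*

In part (a), −c(x) is the third mixed difference of f. For part (b), when y₁ < y₂ the median at the four points in (3) is given by the expression max(y₁, y₃) + min(y₂, y₃) − y₃, which is separable in y₁ and y₂. The case y₁ > y₂ is symmetric, and the remaining cases follow by substitution.

Now let g be an L-convex function of three variables with domain in $X_U$. The domain of an L-convex function is the set of integer solutions of a system of difference constraints with integer bounds (Murota [2003], Chapter 5). Identify vectors that differ by a multiple of **1**. Then Z³ becomes the triangular lattice in the plane, with edge directions e₁, e₂ and e₃, and the domain becomes the set of lattice points of a convex polygon Ω.

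Suppose that Ω has an interior. It is then a union of lattice triangles, and we interpolate g linearly on each of them. The lattice edge from x − e₃ to x lies between the two triangles with third vertices x + e₁ and x + e₂. If both triangles lie in Ω, we call the edge *interior* and give it the *weight* h₃g(x). The other directions are treated alike.

All weights are nonnegative, so the interpolation is convex. It is affine across an edge exactly when the weight is zero. Its maximal affine regions are the *pieces* of g, and R denotes their number.

A lattice line is *active* if it contains an edge of positive weight. An interior lattice point x of Ω is a *branch point* if c(x) ≠ 0. By Property 1(a), the weight changes by c(x) as we pass through x in any of the directions e₁, e₂, e₃. In particular, all three lines through a branch point are active.

**Property 2.** *There are O(R) branch points and active lines, and R = O(U²).*

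Indeed, every piece is a convex polygon with at most six sides and six corners. Each active line contains a side of a piece. Edges of positive weight meet a branch point in all three directions, so it is a corner of a piece. Finally, Ω contains at most 6U² triangles.

## 3. Transformation of an L-Convex Function into a Network

We first solve an auxiliary problem that will be used twice. A *line system* consists of nodes and directed paths called *lines*. Each line has at least two nodes and a direction in {1, 2, 3}. The first and last nodes of a line are its *end nodes*, and they lie on no other line. Every other node lies on exactly one line of each direction.

Each arc (u, v) has a weight $w_{uv}\ge0$ and an integer offset $b_{uv}$. On a line through v, consider the outgoing weight minus the incoming weight, counting a missing arc as zero. We require this to be the same number $c_v$ for all lines through v. Write

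$$\tau_{uv}(\mu)=\mu_u-\mu_v-b_{uv}.$$

Three integer vectors Y¹, Y², Y³ indexed by the nodes are *reference vectors* if they satisfy two conditions:

- On each arc of direction i, $\tau_{uv}(Y^i)\ge0$, and $\tau_{uv}(Y^j)=0$ for j ≠ i.
- On each line of direction i, $Y^i_v$ is a largest of $Y^1_v,Y^2_v,Y^3_v$ at the first node and a smallest at the last node.

The auxiliary problem is:

$$\text{Minimize }\sum_v c_v\mu_v \tag{4a}$$

subject to

$$\tau_{uv}(\mu)\ge0\quad\text{for every arc }(u,v), \tag{4b}$$

$$\mu_v\ge Y^j_v\quad\text{if } v \text{ is first on a line of direction } i\ne j, \tag{4c}$$

$$\mu_v\le Y^j_v\quad\text{if } v \text{ is last on a line of direction } i\ne j. \tag{4d}$$

**Lemma 2.** *The vector with components $\mu^*_v=\operatorname{med}(Y^1_v,Y^2_v,Y^3_v)$ is optimal for (4).*

**Proof.** The median is monotone and commutes with adding a constant. Hence the componentwise median of three solutions of (4b) satisfies (4b). It follows from the definition of reference vectors that μ* is feasible.

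Let μ be any feasible solution, and put $\mu'_v=\operatorname{med}(Y^1_v,Y^2_v,\mu_v)$. This moves $\mu_v$ to the nearest point of the interval between $Y^1_v$ and $Y^2_v$. We claim that μ′ is feasible and costs no more than μ. It satisfies (4b) by the preceding remark.

At the first node of a line of direction 3, we have $\mu'_v=\max(Y^1_v,Y^2_v)$, so (4c) holds. At the first node of a line of direction i ∈ {1, 2}, we have $\mu'_v=\min(Y^i_v,\mu_v)$. Thus (4c) holds there as well, and $c_v\mu'_v\le c_v\mu_v$ because $c_v\ge0$. Last nodes are symmetric.

Every node that is not an end node lies on exactly one line of direction 3. Therefore

$$\sum_v c_v\mu_v=\sum_{(u,v)\text{ of direction }3}w_{uv}(\mu_u-\mu_v)+\sum_{v\text{ an end node of direction 1 or 2}}c_v\mu_v. \tag{5}$$

We have seen that the second sum does not increase. On an arc (u, v) of direction 3, the numbers $\mu'_u-b_{uv}$ and $\mu'_v$ are the projections of $\mu_u-b_{uv}$ and $\mu_v$ onto the same interval. Hence $\tau_{uv}(\mu')\le\tau_{uv}(\mu)$, and the first sum does not increase either. This proves the claim.

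By symmetry, we can repeat the step with the pair Y¹, Y³ and then with the pair Y², Y³. At any node v, all three intervals contain $\mu^*_v$, so no step moves the potential past $\mu^*_v$. One interval has $\mu^*_v$ as its upper end, and one has it as its lower end. The three steps therefore turn μ into μ* without increasing the cost. ♦

**Theorem 1.** *Every L-convex function g of three variables with domain in $X_U$ and with R pieces is the value function of a linear network with O(R) nodes and arcs. In particular, every three-terminal value function can be realized on $X_U$ by a linear network of size O(U²).*

**Proof.** Suppose first that Ω has no interior. Then one difference of terminal potentials is fixed, and by (2) g is a convex function of another difference. In this case R counts its linear segments, and is 1 for a single point. Such a function is an affine function plus R − 1 terms κ max(xᵢ − xⱼ − a, 0) with κ > 0. Each term is produced by a node v with $\mu_v\ge x_i-a$, $\mu_v\ge x_j$, and cost $\kappa(\mu_v-x_j)$. Bounds between the terminals supply the domain.

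Now suppose that Ω has an interior. Create a node at every branch point. On each active line, create two further nodes, 2U + 1 steps beyond Ω on either side. Join the nodes belonging to a line of direction i in the order given by eᵢ. The edges of Ω between two consecutive nodes have a common weight, which we assign to the arc.

Choose a vector q(v) ∈ Z³ representing the location of each node v. For an arc (u, v) of direction i, we can write

$$q(v)-q(u)=a\,e_i+b_{uv}\mathbf 1\quad\text{with } a>0,$$

and this defines the offset. By Property 1(a), we have a line system.

For x in the domain of g, put $Y^j_v=x_j-q_j(v)$. On the arc above, $\tau_{uv}(Y^j)$ equals a if j = i and zero otherwise. Because the end nodes are so distant, $Y^i_v$ is strictly largest at the first node of a line of direction i and strictly smallest at its last node. These are therefore reference vectors. All constraints in (4) are now difference constraints among the nodes and the terminals. By Lemma 2, the optimal value is

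$$V(x)=\sum_v c_v\operatorname{med}(x-q(v)). \tag{6}$$

Consider an interior edge from x − e₃ to x, of weight w. By Property 1(b), only nodes located on its line contribute to h₃V(x). End nodes of directions 1 and 2 are not among them, since they have $Y^1_v\ne Y^2_v$.

A node before the edge contributes $c_v$, and a node after it contributes $-c_v$. The coefficients before the edge sum to w, and those after it sum to −w. Thus h₃V(x) = 2w. This also holds on an inactive line, where both sides vanish, and the same argument applies to the other directions.

Give each node v the cost $\tfrac12c_v(\mu_v-x_1)$, placed on an arc to terminal 1. The resulting value function has the same weight as g on every interior edge. Since the triangles of Ω are connected through interior edges, the two functions differ by an affine function on Ω. We correct this difference by affine costs between the terminals, and impose the domain by bounds between the terminals. Property 2 gives the size.

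The last assertion follows from Lemma 1, because $X_U$ is closed under ∨ and ∧. A function that is infinite throughout $X_U$ is realized by inconsistent bounds. ♦

For example, max(x₁, x₂, x₃) − x₁ has one branch point, with coefficient −1. In this case (6) is the identity

$$\max(x_1,x_2)+\max(x_1,x_3)+\max(x_2,x_3)-\operatorname{med}(x)=2\max(x_1,x_2,x_3).$$

We next bound how much further a three-terminal network can be reduced.

**Theorem 2.** *For every U, there is a three-terminal value function for which every linear realization has at least 3U² + 3U arcs, and every realization with convex costs has more than 3U/2 arcs and more than $\sqrt{3U}$ nodes.*

**Proof.** The set $X_U$ has 3U² + 3U + 1 points modulo **1**. The function $\sum_{i<j}(x_i-x_j)^2$ satisfies the inequality in (2) with slack at least 2 whenever x and y are incomparable. Perturb its values at these points by less than 1/2 so that they become linearly independent over the rationals, and set it to +∞ outside $X_U$. The result is L-convex, so it is a value function by Theorem 1.

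The values of a linear network are integer combinations of its m slopes and one constant. Hence m + 1 ≥ 3U² + 3U + 1.

For an arbitrary network, apply Lemma 1 to representatives x ∈ [0, U]³. Over the resulting optimal solutions, each difference μᵢ − μⱼ takes at most 2U + 1 values. The values of g are therefore sums of numbers from a list of length m(2U + 1), which gives m > 3U/2. This remains true after arcs with the same endpoints are merged, so n(n − 1)/2 > 3U/2. ♦

## 4. Submodular Functions of Three Variables

Theorem 1 does not extend to all L-convex functions of four variables. Živný, Cohen and Jeavons [2009] give a submodular function on {0, 1}⁴ that is not the minimum, over auxiliary Boolean variables, of a sum of two-variable submodular functions. After subtracting a linear function, we may assume that its values at 0 and **1** agree. It then defines an L-convex function on X₁. By Lemma 1, a network realizing this function would need only two potentials at each node, which gives a representation of the excluded kind.

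We show that this obstruction disappears when suitable convex costs on arcs to one terminal are added.

**Theorem 3.** *Let f: {0, …, U}³ → R be submodular. For 0 ≤ a < U, let $y_{ja}$ equal 1 if xⱼ > a and 0 otherwise.*

(a) *The function f(x) is the minimum, over U³ + 6U² auxiliary Boolean variables, of an affine function of these variables and y, subject to O(U³) inequalities each comparing two variables. It is thus represented by a minimum cut problem of size O(U³).*

(b) *For every sufficiently large M, the function $f(x)+M\sum_j x_j^2$ on this box is the value function of a network of size O(U³) with terminal potentials (x₁, x₂, x₃, 0).*

**Proof.** Create a node for each q ∈ {0, …, U − 1}³. Extend each axis-parallel line by end nodes at coordinates −1 and U. Give the arc from q − eᵢ to q the weight hᵢf(q) and offset zero. This is a line system by Property 1(a).

Let $Y^j_q$ equal 1 if xⱼ > qⱼ and 0 otherwise. These are reference vectors, and the right-hand sides in (4c) and (4d) are among the $y_{ja}$. By Lemma 2, problem (4) has a Boolean optimal solution, of value

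$$V(x)=\sum_q c_q\operatorname{med}(Y^1_q,Y^2_q,Y^3_q).$$

A node q contributes to h₃V(x) only if q₁ = x₁ and q₂ = x₂. It contributes $c_q$ if q₃ < x₃, and $-c_q$ otherwise. Summing along the line gives h₃V = 2h₃f, and likewise in the other directions. Hence f − V/2 is separable, and so it is an affine function of y. The resulting Boolean problem is a minimum closure problem, which is a minimum cut problem (Picard [1976]). This proves (a).

For (b), treat the $y_{ja}$ as nodes too. Bound all nonterminal potentials between 0 and 1 by arcs to the fourth terminal, and add the costs $M|x_j-a-y_{ja}|$. An incorrect value of $y_{ja}$ costs M more than the correct one, so all are correct when M is large. For each j, the added cost is then

$$M\left[\binom{x_j}{2}+\binom{U-x_j}{2}\right].$$

This is $Mx_j^2$ plus an affine function, which one more arc cancels. ♦

## 5. An Exponential Lower Bound for Five Terminals

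We shall construct a value function satisfying a short list of linear equations. These equations force one combination of its values to be doubly exponentially larger than another, in every integer-capacity cut representation. A small realization would yield a solution of the same equations in numbers that are too small.

We use two known facts about ranks.

- **Edmonds [1967].** If the nonzero entries of a matrix are algebraically independent, its rank is the size of a maximum matching in its bipartite support graph.
- **Mason [1972].** Gammoids are representable over the reals. We use the following consequence. In a directed graph with nonnegative integer capacities and a sink t, one can assign a subspace to each other node so that the dimension of the sum over any node set T equals the maximum flow from T to t. To obtain it, split the arcs into unit arcs, represent the gammoid of the line digraph, and assign to each node the span of its outgoing arcs.

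The next lemma encodes linear maps by rank equations. This device goes back to von Staudt; see Kühne and Yashfe [2022] for its use with subspaces. We apply it to a binary counter.

**Lemma 3.** *There is an integer constant c₀ with the following property. For each d ≥ 1, there are at most L = c₀d names, including two names A and A₀, and at most L sets of names, called tests, including all singletons. There is also a system 𝓔 of homogeneous linear equations in unknowns ρ(T), one for each test T. Each equation has at most four terms, with coefficients ±1. These objects satisfy:*

(a) *In some unit-capacity directed graph H with a sink and a node for each name, the maximum flows ρ(T) from the tests to the sink satisfy 𝓔 and ρ({A₀}) = 1.*

(b) *Suppose that finite-dimensional subspaces are assigned to the names, that the dimensions of their sums over the tests satisfy 𝓔, and that A₀ ≠ 0. Then $\dim A\ge2^{2^d-1}$.*

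**Proof.** Call 0, …, 2ᵈ − 1 the *labels*. Form the direct sum of coordinate spaces $A_a$, one for each label a, and $B_a$ and $C_a$, one of each for each label except the last. All three spaces with index a have dimension 2ᵃ.

For each label a except the last, choose

- 2ᵃ vectors in $A_a\oplus B_a$;
- 2ᵃ vectors in $A_a\oplus C_a$;
- $2^{a+1}$ vectors in $B_a\oplus C_a\oplus A_{a+1}$.

Let all their entries in these spaces be algebraically independent. Let D₁, D₂ and D₃ be the spans of the three kinds of vectors. They are direct sums of graphs of isomorphisms $A_a\to B_a$, $A_a\to C_a$, and $B_a\oplus C_a\to A_{a+1}$, respectively.

For a set I of labels, let A[I] be the sum of the $A_a$ with a ∈ I. Define B[I] and C[I] likewise, omitting the last label. Let A, B and C be the sums over all labels.

Let $I_j^b$ be the set of labels whose bit j equals b, with bit 0 the least significant. For 0 ≤ j ≤ d, let $K_j^1$ be the set of labels whose j lowest bits are all 1, and let $K_j^0$ be its complement. Thus $A=A[K_0^1]$, and $A^\circ=A[K_d^0]$ omits only the last label.

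The following relations hold:

$$A^\circ\subseteq D_1+B,\qquad A^\circ\subseteq D_2+C,\qquad B+C\subseteq D_3+A, \tag{7a}$$

$$A^\circ\cap D_1=A^\circ\cap D_2=(B+C)\cap D_3=B\cap C=0, \tag{7b}$$

$$A_0\subseteq A,\qquad A_0\subseteq A[I_j^0]\quad(0\le j<d). \tag{7c}$$

For 0 ≤ j < d and b, e ∈ {0, 1}, put $J=I_j^b\cap K_j^e$. Let J⁺ consist of the labels that are successors of labels in J. Then we also have

$$A[I_j^b]\cap A[K_j^e]=A[J]\subseteq A[K_{j+1}^{\,b\cdot e}], \tag{7d}$$

$$(A[J]+D_1)\cap B=B[J],\qquad (A[J]+D_2)\cap C=C[J], \tag{7e}$$

$$(B[J]+C[J]+D_3)\cap A=A[J^+]\subseteq A[I_j^{\,(b+e)\bmod 2}]. \tag{7f}$$

Take the O(d) subspaces displayed in (7) as the names. For sums Y, Z and W of named subspaces, Y ⊆ Z is equivalent to dim(Y + Z) = dim Z. The relation Y ∩ Z = W is equivalent to W ⊆ Y, W ⊆ Z, and

$$\dim Y+\dim Z-\dim(Y+Z)=\dim W.$$

In this way (7) becomes a system 𝓔 on O(d) tests.

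For (a), give each name its own list of spanning vectors. For the coordinate subspaces, use unit vectors scaled by further algebraically independent numbers. Let H have unit arcs from each name to its vectors, from each vector to the coordinates in its support, and from each coordinate to the sink. By Edmonds' theorem, the maximum flows equal the dimensions.

For (b), consider arbitrary subspaces satisfying (7). We construct, for each label a, a subspace $E_a\subseteq A$ of dimension at least 2ᵃ that lies in $A[I_j^b]$ whenever $a\in I_j^b$. By (7c), we can take E₀ = A₀.

Suppose that $E_a$ has been constructed and a is not the last label. Apply (7d) successively for j = 0, …, d − 1. This shows that $E_a\subseteq A[J]$ for each of the sets J containing a, and finally that $E_a\subseteq A^\circ$. Define

$$E'=(E_a+D_1)\cap B,\qquad E''=(E_a+D_2)\cap C,\qquad E_{a+1}=(E'+E''+D_3)\cap A.$$

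Whenever E ⊆ D + Z and E ∩ D = 0, the space (E + D) ∩ Z has dimension at least dim E, since it maps onto (E + D)/D. Hence (7a) and (7b) give $\dim E_{a+1}\ge2\dim E_a$. Relations (7e) and (7f) give the inclusions required for a + 1. The last label yields the bound. ♦

The first part of the next lemma is the usual threshold construction (Ishikawa [2003], Ahuja, Hochbaum and Orlin [2004]).

**Lemma 4.** *Let a network with n nodes have a value function g that is finite on the integer box [−L, L]ᵏ. There is a directed graph with a source, a sink, and nodes (i, θ) for i ∈ P and −L ≤ θ < L, with the following properties. For x in the box, call a cut admissible for x if, for each terminal i, the node (i, θ) is on the source side exactly when θ < xᵢ. Let γ(x) be the least capacity of such a cut.*

(a) *For some nonnegative real capacities, γ − g is constant on the box.*

(b) *For any nonnegative integer capacities, there are decreasing chains of subspaces Gᵢ(θ) such that $\gamma(x)+\dim\bigcap_{i=1}^kG_i(x_i)$ is affine on the box.*

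**Proof.** By Lemma 1, after shifting the nonterminal potentials we may restrict them to [−L, L]. Replace the bounds (1b) by sufficiently steep convex penalties.

Let $z_{i\theta}$ indicate that μᵢ > θ. On this finite range, $F_{ij}(\mu_i-\mu_j)$ is an affine function of z minus a sum of terms $\kappa z_{i\theta}z_{j\theta'}$. Each κ is a second difference of $F_{ij}$, so κ ≥ 0. Since −κzz′ = κz(1 − z′) − κz, each such term gives an arc of capacity κ and a linear term. Linear terms give arcs at the source or sink, up to a constant. Arcs of large capacity enforce $z_{i\theta}\ge z_{i,\theta+1}$. This proves (a).

For (b), join each terminal node (i, θ) to the sink by an arc of large integer capacity M. The maximum flow to the sink from the source together with the terminal nodes having θ < xᵢ is then

$$\gamma(x)+M\sum_i(x_i+L).$$

Represent these flows by subspaces, using Mason's theorem. Let Gᵢ(xᵢ) be the orthogonal complement of the sum of the subspaces assigned to the source and to the nodes (i, θ) with θ < xᵢ. The dimension of their intersection is a constant minus the flow. ♦

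**Theorem 4.** *There is a constant ε > 0 such that, for all sufficiently large U, some finite-valued five-terminal value function cannot be realized on $X_U$ by a network with fewer than $2^{\varepsilon U}$ nodes.*

**Proof.** Take d = ⌊U/(2c₀)⌋ in Lemma 3, so that [−L, L]⁵ ∩ Z⁵ ⊆ $X_U$.

**Step 1: The network.** Form an L × L array whose rows correspond to names and whose columns correspond to tests, leaving surplus rows and columns empty. Call cell (r, s) *occupied* if name r belongs to test s. Write the terminal potentials as (z, y) with y ∈ Z⁴, and define

$$\delta_{rs}(y)=\max(y_1-r,\;y_2+r,\;y_3-s,\;y_4+s).$$

Start with the graph H, taking its sink as the terminal with potential z. Give each arc (i, j) of H the cost max(μⱼ − μᵢ, 0). For each occupied cell (r, s), add a node v with the constraints

$$\mu_v\ge\delta_{rs}(y),\qquad \mu_v\ge\mu_r,$$

and the cost $M(\mu_v-z)$, where M is the number of arcs of H. The first constraint consists of four difference constraints. Let g be the value function of this network.

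Suppose that $\delta_{rs}(y)\ge0$ for all cells. Let T(y) be the set of names having an occupied cell with $\delta_{rs}(y)=0$. Let ρ denote maximum flow in H. We claim that

$$g(0,y)=M\sum\delta_{rs}(y),\qquad g(1,y)=M\sum(\delta_{rs}(y)-1)+\rho(T(y)), \tag{8}$$

where the sums run over the occupied cells.

For z = 0, put every cell node at $\delta_{rs}(y)$ and every node of H at zero. This minimizes each cost separately.

For z = 1, raising a cell node above $\delta_{rs}(y)$ costs at least M ≥ ρ(T(y)). If none is raised, the nodes of H with potential at most zero include T(y) and exclude the sink. The arcs of H then cost at least ρ(T(y)). Assigning potentials 0 and 1 according to a minimum cut attains this value. Thus (8) holds.

**Step 2: Equations satisfied by g.** Define the vectors

$$y^{rs}=(r,-r,s,-s),\qquad y^{r\bullet}=(r,-r,1,-L),$$

$$y^{\le r,s}=(1,-r,s,-s),\qquad y^\emptyset=(L,0,L,0).$$

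At each of them, δ is nonnegative on all cells. It vanishes, respectively, on one cell, on row r, on the first r cells of column s, and nowhere. Put

$$p(y)=g(1,y)-g(0,y)-g(1,y^\emptyset)+g(0,y^\emptyset).$$

By (8), p(y) = ρ(T(y)) at these vectors. Consequently:

(i) $p(y^{rs})=p(y^{r\bullet})$ for an occupied cell, and $p(y^{rs})=0$ for any other cell.

(ii) The numbers $p(y^{\le L,s})$ satisfy 𝓔.

(iii) $p(y^{r\bullet})=1$ for the row named A₀.

We need one more family of equations. For r < L, let $y=y^{\le r,s}$ and $y'=y^{r+1,s}$, so that $y\wedge y'=y^{\le r+1,s}$. Then

(iv) g(0, y) + g(0, y′) = g(0, y ∨ y′) + g(0, y ∧ y′).

To verify (iv), fix a cell (a, b). Clearly δ(y ∨ y′) = max(δ(y), δ(y′)). The values of δ at y, y′ and y ∧ y′ are the maxima of |b − s| with a − r, with |a − r − 1|, and with a − r − 1, respectively. The third is the smaller of the first two. Summing over the occupied cells and using (8) proves (iv).

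**Step 3: A solution in small integers.** Suppose that a network with n nodes realizes g. Apply Lemma 4, obtaining a graph with ν ≤ (2Ln + 2)² arcs. For each point of the box, fix a minimum admissible cut.

Now regard the capacities as nonnegative unknowns. Require each fixed cut to be no larger than any other cut admissible for the same point. Require also that the capacities of the fixed cuts satisfy (i)–(iv) in place of g. An additive constant cancels from these equations, so the system is feasible by Lemma 4(a).

The system has ν variables, integer coefficients of magnitude at most 16, and right-hand sides 0 or 1. Its feasible region lies in the nonnegative orthant and therefore has a vertex. By Cramer's rule, a positive integer multiple of this vertex is integral, with entries at most $\nu!\,16^\nu$.

Use these integer capacities from now on, and define p from their cut function γ. Conditions (i), (ii) and (iv) still hold, and the value in (iii) is positive. Moreover,

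$$p(y)\le2\nu\cdot\nu!\,16^\nu. \tag{9}$$

**Step 4: Recovering the counter.** Let W(z, y) be the intersection of the five subspaces in Lemma 4(b), with G₁ the chain for z. Let S(y) be the image of W(0, y) in G₁(0)/G₁(1). The kernel of this map is W(1, y), so

$$\dim S(y)-\dim S(y^\emptyset)=p(y).$$

The spaces S(y) decrease as y increases, and $y^\emptyset$ dominates all the vectors used above. We may therefore factor out $S(y^\emptyset)$, after which dim S(y) = p(y) at these vectors.

Assign the subspace $S(y^{r\bullet})$ to name r. It contains $S(y^{rs})$, because $y^{rs}\ge y^{r\bullet}$. By (i), the two are equal if the cell is occupied, and $S(y^{rs})=0$ otherwise.

For y and y′ as in (iv), the spaces W(0, y) and W(0, y′) intersect in W(0, y ∨ y′), and both lie in W(0, y ∧ y′). Equation (iv) shows by dimensions that their sum is W(0, y ∧ y′). Taking images and using induction on r gives

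$$S(y^{\le L,s})=\sum_{r=1}^L S(y^{rs}).$$

Thus $p(y^{\le L,s})$ is the dimension of the sum of the subspaces in test s. By (ii), these dimensions satisfy 𝓔. The subspace named A₀ is nonzero. Lemma 3(b) and (9) now give

$$2^{2^d-1}\le2\nu\cdot\nu!\,16^\nu.$$

Hence ν log ν = Ω(2ᵈ). Since ν = O(d²n²) and d = Θ(U), it follows that $n=2^{\Omega(U)}$. ♦

Two gaps remain. For three terminals with unrestricted convex arcs, our bounds on the number of nodes are $\Omega(\sqrt U)$ and O(U²). For four terminals, we do not know whether every value function has a realization of size polynomial in U. Theorem 3(b) does not decide this, because it changes the function.

## 6. Applications

**Application 1. Joint Penalties in Dial-A-Ride Scheduling**

The dial-a-ride model of Ahuja, Hochbaum and Orlin [2003] charges separately for a passenger's pickup time, delivery time and ride time. Suppose instead that the penalty is a joint function of the pickup and delivery times, given by a table on a bounded range. Together with the reference node, it involves three terminals.

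By Lemma 1 and Theorem 1, such a penalty can be modeled by a subnetwork if and only if it is L-convex in these three potentials. A penalty with R pieces adds O(R) nodes and arcs. The optimal added potentials are the medians in (6), so finite bounds can be placed on them and the algorithm of that paper applies.

**Application 2. Aggregation of Subprojects**

In time-cost tradeoff and just-in-time scheduling, a large subproject may share only a few events with the main project. Suppose that it shares three events, counting the time origin if it is used, and that their times differ by at most U. We can tabulate its value function by solving O(U²) instances of (1). Theorem 1 then replaces it exactly by O(U²) events with linear costs and time lags, whatever its original size. By Theorem 4, no polynomial bound holds for general dual networks sharing five events.

**Application 3. Labeling with Terms on Triples**

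Consider n variables with values in {0, …, U} and an objective that is a sum of t finite-valued submodular terms, each involving at most three variables. Introduce the threshold variables $y_{ja}$ once for each original variable, with the constraints $y_{ja}\ge y_{j,a+1}$, and apply Theorem 3(a) to every term. The problem is then solved exactly by one minimum cut computation on a graph with O(nU + tU³) nodes and arcs. The graph has size linear in that of the input tables when the terms are tabulated on triples and every variable occurs in a term.
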